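\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cube}{\{0,1\}^D}
\newcommand{\Alog}{A_{\mathrm{Logistic}}}
\newcommand{\Alf}{A_{\textrm{\upshape L-field}}}
\newcommand{\mysec}[1]{Section~\ref{sec:#1}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}

\newtheorem{proposition}{Proposition}

\title{A Pointwise Comparison of Log-partition Bounds\\
for Log-supermodular Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit a result of Shpakova and Bach on log-supermodular models: the logistic
``perturb-and-MAP'' bound lies between the log-partition function and the L-field bound. We obtain
both inequalities at once, by taking the expectation of a comparison that holds for every value of
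the noise. The proof uses the chain rule of probability and one elementary integral. It needs no
Gumbel variables, no Lov\'asz extension and no convex duality. It also shows that both inequalities
are strict unless the model is a product distribution.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Submodular energies define probabilistic models whose modes are easy to find but whose
log-partition function $A(f)$ is hard to compute. Two upper-bounds are commonly used in its place.
The L-field bound $\Alf(f)$ of~\cite{DK14} replaces the energy by a linear minorant. The logistic
bound $\Alog(f)$, which is the binary case of the bound of~\cite{HJ12}, averages the optimal values
of randomly perturbed problems. The main theorem of Shpakova and Bach~\cite[Proposition~1]{SB16}
orders the three quantities:
\[
A(f) \leqslant \Alog(f) \leqslant \Alf(f).
\]

The existing proof treats the two inequalities with unrelated tools. The first is imported
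from~\cite{HJ12}, where it comes from the extreme-value properties of the Gumbel distribution. The
second comes from a minimax argument on the base polytope. Neither tool is necessary. Our
contributions are as follows:

\begin{itemize}
\item[--] In \mysec{comparison}, we derive the whole theorem from the definitions, by bounding the
perturbed maximum from below and from above by sums of positive parts. We then say which steps of
the earlier proofs disappear and which ideas are borrowed.
\item[--] In \mysec{equality}, we read off the cases of equality from the same comparison.
\item[--] In \mysec{ml}, we give a one-line argument for the other theoretical finding
of~\cite{SB16}, the degeneracy of maximum likelihood under the L-field bound.
\end{itemize}

\section{Submodular energies and their distributions}
\label{sec:setup}

This section fixes the notation, which follows~\cite{SB16}.

\subsection{Submodular functions}

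A function $f:\cube\to\rb$ is submodular when $f(x\wedge y)+f(x\vee y)\leqslant f(x)+f(y)$ for all
$x,y$, with $\wedge$ and $\vee$ the coordinatewise minimum and maximum. As in~\cite{SB16}, all
submodular functions are normalized by $f(0)=0$. We call $f$ modular when $f(y)=s^\top y$ for some
$s\in\rb^D$. The base polytope of $f$ is
\[
B(f)=\big\{s\in\rb^D:\ s^\top y\leqslant f(y)\ \text{ for all } y\in\cube,\quad
s^\top \mathbf{1}=f(\mathbf{1})\big\}.
\]
For submodular $f$, this set is non-empty and compact~\cite{F05}. This fact serves only to make the
minimum in \eq{lfield} below well defined.

\subsection{Log-supermodular distributions}

The distribution with energy $f$ and its log-partition function are
\[
p(x)=e^{-f(x)-A(f)},\qquad A(f)=\log\sum_{x\in\cube}e^{-f(x)}.
\]
Since $p$ is positive, the conditional probabilities $p(x_d\,|\,x_{<d})$, where
$x_{<d}=(x_1,\dots,x_{d-1})$, are well defined and lie in $(0,1)$. The chain rule states that
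$p(x)=\prod_{d=1}^D p(x_d\,|\,x_{<d})$.

\section{Bounds on the log-partition function}
\label{sec:bounds}

We first define the two bounds and then compare them. Throughout, we write $u_+=\max\{u,0\}$ and
\[
\ell(t)=\log(1+e^{-t}).
\]

\subsection{The L-field bound}

The modular function $y\mapsto s^\top y$ has log-partition function $\sum_d\ell(s_d)$. The bound
of~\cite{DK14} is the smallest of these values over the base polytope:
\begin{equation}
\label{eq:lfield}
\Alf(f)=\min_{s\in B(f)}\ \sum_{d=1}^D\ell(s_d).
\end{equation}

\subsection{The logistic bound}

Let $z_1,\dots,z_D$ be independent logistic variables, that is, $\mathbb{P}(z_d>u)=1/(1+e^u)$. The
logistic bound is
\[
\Alog(f)=\E\,M(z),\qquad\text{where}\quad M(z)=\max_{y\in\cube}\big\{z^\top y-f(y)\big\}.
\]
The only integral we need is that of the logistic tail: for every $t\in\rb$,
\begin{equation}
\label{eq:tail}
\E\,(z_d-t)_+=\int_t^{\infty}\frac{du}{1+e^u}=\ell(t).
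\end{equation}

\subsection{Pointwise comparison of the bounds}
\label{sec:comparison}

\begin{proposition}[Shpakova and Bach~\cite{SB16}]
\label{prop:main}
Every submodular function $f:\cube\to\rb$ satisfies
\[
A(f)\leqslant\Alog(f)\leqslant\Alf(f).
\]
\end{proposition}

\begin{proof}
Given $z$, define $x\in\cube$ one coordinate at a time by
\[
t_d=\log\frac{p(0\,|\,x_{<d})}{p(1\,|\,x_{<d})},\qquad x_d=1_{z_d>t_d},\qquad d=1,\dots,D.
\]
For either value of $x_d$, we have $\log p(x_d\,|\,x_{<d})=-t_dx_d-\ell(t_d)$. The chain rule, and
then the choice of $x_d$, give
\begin{equation}
\label{eq:chain}
z^\top x-f(x)-A(f)=\sum_{d=1}^D\big[(z_d-t_d)x_d-\ell(t_d)\big]
=\sum_{d=1}^D\big[(z_d-t_d)_+-\ell(t_d)\big].
\end{equation}
Let $s\in B(f)$. Since $x$ competes in the maximum, and $f(y)\geqslant s^\top y$ for all $y$,
\begin{equation}
\label{eq:pointwise}
A(f)+\sum_{d=1}^D\big[(z_d-t_d)_+-\ell(t_d)\big]
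\ \leqslant\ M(z)\ \leqslant\ \sum_{d=1}^D(z_d-s_d)_+ .
\end{equation}
Now take expectations using \eq{tail}. The threshold $t_d$ takes finitely many values and depends
only on $z_1,\dots,z_{d-1}$, so it is independent of $z_d$, and each bracket has mean zero. Hence
$A(f)\leqslant\Alog(f)\leqslant\sum_d\ell(s_d)$ for every $s\in B(f)$.
\end{proof}

The argument uses nothing about $f$ and $s$ beyond $f(y)\geqslant s^\top y$. Its last line therefore
holds for an arbitrary real function on $\cube$ and any of its linear minorants.

\paragraph{Steps that are no longer needed.}
For the first inequality, the published route computes the law and the mean of a maximum of shifted
Gumbel variables~\cite[Lemma~1]{HJ12}. It then writes $A(f)$ as $D$ nested pairs of an expectation
and a maximum~\cite[Theorem~1]{HJ12}, moves all expectations to the front, and identifies the
difference of two Gumbel variables as logistic~\cite[Section~3.2]{SB16}. For the second
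inequality,~\cite{SB16} represents $f$ as the support function of $B(f)$, applies a minimax
theorem, exchanges a minimum with an expectation, and evaluates $\E(z_d-s_d)_+$. Of these steps we
keep only the last one, which now serves both inequalities, and we add only the chain rule.

\paragraph{Related work and borrowed ideas.}
The rule defining $x$ is not new. It is ordinary sequential sampling from $p$, and it is the optimal
strategy in the binary case of the nested identity of~\cite{HJ12}. It appears explicitly as the
``exact guide'' of Liu and Yin~\cite{LY26}, which is the closest work to the left half of
\eq{pointwise}. They obtain its expected score from the Gibbs variational principle, the chain rule
for entropy and an integral representation of the binary entropy, and they cite~\cite{SB16} for the
comparison with L-field. \eq{chain} evaluates the score before any averaging, so that neither
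entropies nor the law of $x$ enter the proof.

Earlier, Barvinok and Samorodnitsky~\cite[Theorem~3.1]{BS07} proved the first inequality for
uniform distributions on subsets of the cube, by an induction that also thresholds one noise
coordinate at a time. Inductive proofs for related perturbation bounds are given in~\cite{BTGW17}.
The right half of \eq{pointwise} is an instance of the device used by Meilijson and
N\'adas~\cite{MN79} to bound the length of a random critical path. Our contribution is the direct
two-sided argument, which reduces the entire theorem to \eq{tail}.

\subsection{Cases of equality}
\label{sec:equality}

A remark in~\cite{SB16} rules out equality between the two bounds because the noise has full
support. Modular functions must be excepted, as both bounds are then exact (for the logistic bound,
this is noted in~\cite{SBO18}). \eq{pointwise} shows that there is no other exception.

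\begin{proposition}
\label{prop:equality}
Let $f$ be submodular. If $f$ is modular, both inequalities of Proposition~\ref{prop:main} are
equalities. Otherwise, both are strict.
\end{proposition}

\begin{proof}
If $f(y)=s^\top y$, then $s\in B(f)$, so $\Alf(f)\leqslant\sum_d\ell(s_d)=A(f)$ and the three
quantities agree. Conversely, an equality in Proposition~\ref{prop:main} forces the corresponding
inequality in \eq{pointwise}, with $s$ a minimizer in \eq{lfield}, to be tight almost surely. We use
this together with the continuity of $M$ and the positivity of the density of $z$.

Suppose that $A(f)=\Alog(f)$, and let $t^0_d$ be the threshold associated with the prefix $x_{<d}=0$.
On the open orthant $\{z: z_d<t^0_d \text{ for all } d\}$ we have $x=0$, so the left-hand side of
\eq{pointwise} is $z^\top x-f(x)=0$. Hence $M$ vanishes on this orthant, and also at its corner
$t^0$. This gives $y^\top t^0\leqslant f(y)$ for all $y$. On the same orthant, \eq{chain} reads
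$A(f)=\sum_d\ell(t^0_d)$, that is, $\sum_y e^{-f(y)}=\sum_y e^{-y^\top t^0}$. The two sums must then
agree term by term, and $f$ is modular.

Suppose that $\Alog(f)=\Alf(f)$. Then $M(z)=\sum_d(z_d-s_d)_+$ for all $z\in\rb^D$. Fix $v\in\cube$
and take $z=s+2v-\mathbf{1}$. Since $(2v-\mathbf{1})^\top y=\|v\|_1-\|v-y\|_1$ for $y\in\cube$, this
identity becomes
\[
\min_{y\in\cube}\big\{\|v-y\|_1+\big(f(y)-s^\top y\big)\big\}=0.
\]
Both terms are non-negative, so the minimum is attained at $y=v$, and $f(v)=s^\top v$. As $v$ is
arbitrary, $f$ is modular.
\end{proof}

\section{Maximum likelihood with the L-field bound}
\label{sec:ml}

The inequality $f(y)\geqslant s^\top y$ also explains why L-field cannot learn interactions, as found
in~\cite[Section~4.1]{SB16} through Jensen's inequality for the Lov\'asz extension. Consider the
energies $f(y)=\sum_{k=1}^K\alpha_kf_k(y)-w^\top y$, with fixed submodular functions $f_k$ and
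parameters $\alpha\in\rb_+^K$, $w\in\rb^D$. With the L-field bound, the loss of an observation $y$ is
$f(y)+\Alf(f)$. Let $s$ be a minimizer in \eq{lfield} and set $g(y)=s^\top y$. Since $s\in B(g)$, for
all $y\in\cube$,
\[
g(y)+\Alf(g)\ \leqslant\ s^\top y+\sum_{d=1}^D\ell(s_d)\ \leqslant\ f(y)+\Alf(f).
\]
Thus the parameters $(0,-s)$ do at least as well as $(\alpha,w)$ on every possible observation.
Whatever the data, nothing is lost by imposing $\alpha=0$.

\section{Conclusion}

The ordering of the log-partition function, the logistic bound and the L-field bound is the
expectation of the pointwise comparison in \eq{pointwise}. Both sides of it threshold the same
noise, at the conditional log-odds of the model on the left and at a fixed point of the base
polytope on the right. This is why a single integral suffices for both inequalities.

\end{document}
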